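# A Short Proof That D-Sampling Yields a Reduced Search Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Zhang, Huang, Xu, and Wang (ISAAC 2020) based a framework of FPT approximation algorithms for constrained clustering on one sampling theorem. For any $k$-median clustering in a metric space, fixed before sampling, and any $0<\epsilon\le 1$, it says that $O(k\epsilon^{-3})$ clients drawn by $D$-sampling are close to the facilities with constant probability. Here "close" means that the distances from the facilities to the sample, weighted by cluster size, sum to at most $1+\epsilon$ times the clustering cost. We prove this theorem from two uses of the triangle inequality, Markov's inequality, and linearity of expectation. The proof has no case analysis, and it needs only $O(k\epsilon^{-2})$ samples. It extends to metric $k$-means with $O(k\epsilon^{-3})$ samples. A short additional argument lowers the two bounds to $O(k\epsilon^{-1})$ and $O(k\epsilon^{-2})$.

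**2012 ACM Subject Classification** Theory of computation → Facility location and clustering

**Keywords and phrases** clustering, $D$-sampling, fixed-parameter tractability

## 1 Introduction

The $k$-median and $k$-means problems ask for $k$ facilities that serve a set of clients in a metric space at the least total distance or squared distance. Side constraints, such as capacities and lower bounds, can force a client to use a facility other than the nearest one. An algorithm for such problems must therefore cope with an essentially arbitrary partition of the clients.

Feng et al. [5] handle this by sampling a small set of clients, called a reduced search space, and enumerating over it. Their main theorem (Theorem 5 in [5]) says that $D$-sampling [2] produces such a set. Their selection algorithms for individual problems use the sample through that theorem. This paper gives a simpler proof of the theorem and does not revisit the selection algorithms.

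The closest earlier arguments are the following.

- **Sampling from the cores of clusters.** Aggarwal, Deshpande, and Kannan [1] showed that $O(k)$ adaptive samples give a constant-factor bi-criteria approximation for $k$-means. They bound the probability of sampling from a badly served cluster, and then the conditional probability of landing near its center. Hsu and Telgarsky [7] and Pulyassary and Swamy [10] build on this scheme. The proof in [5] has the same two stages. It treats separately the case where the first probability is small, and it bounds the second by Abel summation and integration by parts. A Chernoff bound completes that proof.
- **Sharper bi-criteria bounds.** Wei [11], Makarychev, Reddy, and Shan [9], and Kaplan and Naori [8] bound the cost of sending each client to its nearest sample. A reduced search space concerns the distance from the *facilities* to the sample. Passing from the first quantity to the second by the triangle inequality adds the whole clustering cost, which is too much for a factor of $1+\epsilon$.
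- **Sampling against a fixed solution.** Goyal, Jaiswal, and Kumar [6] obtain FPT approximations for constrained clustering by first computing an approximate solution and then sampling with respect to it. Cohen-Addad et al. [3] also sample against a given solution to find clients near optimal facilities. These procedures differ from the one in [5].

### 1.1 Techniques and results

Let $\mathcal D$ and $\mathcal F$ be finite sets of clients and facilities in a space with metric $\rho$. Put $\Delta=\rho$ for $k$-median and $\Delta=\rho^2$ for $k$-means. As in [5], we write

$$\Delta(\mathcal A,i)=\sum_{j\in\mathcal A}\Delta(j,i),\qquad \Phi(i,\mathcal H)=\min_{h\in\mathcal H}\Delta(i,h),\qquad \Phi(\mathcal A,\mathcal H)=\sum_{j\in\mathcal A}\Phi(j,\mathcal H).$$

For a partition $\{\mathcal D_1,\dots,\mathcal D_k\}$ of $\mathcal D$ and facilities $c_1,\dots,c_k\in\mathcal F$, define

$$\Gamma=\sum_{t=1}^k\Delta(\mathcal D_t,c_t),\qquad \Psi(\mathcal H)=\sum_{t=1}^k|\mathcal D_t|\,\Phi(c_t,\mathcal H).$$

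▶ **Definition 1** (Reduced search space [5]). *Let $0<\epsilon\le1$. A random set $\mathcal H\subseteq\mathcal D$ is a $(k,\epsilon)$-reduced search space if, for each partition and each choice of facilities, $\Psi(\mathcal H)\le(1+\epsilon)\Gamma$ holds with probability at least an absolute positive constant.*

As in the proof in [5], the partition and the facilities are arbitrary and unknown to the algorithm, but they are fixed before sampling.

To see how the definition is used for $k$-median, let $h_t$ be the sample nearest to $c_t$, and replace $c_t$ by the facility nearest to $h_t$. This moves $c_t$ by at most $2\Phi(c_t,\mathcal H)$. The same partition then costs at most $\Gamma+2\Psi(\mathcal H)$, which is at most $(3+2\epsilon)\Gamma$ when the sample succeeds. Thus only $|\mathcal H|^k$ tuples need to be tried.

We take from [1, 5] the idea of counting clusters that have a sample near their facility. The balls around the facilities and their radii are those of [5]. The simplification is that **we never condition on the cluster from which a sample comes**. We bound the sampling weight of each ball by an expression linear in its distance to the sample, and add these bounds before dividing by the total weight. The sum is a multiple of $\Psi(\mathcal H)-(1+\epsilon/2)\Gamma$, which is large whenever the sample still fails. Summing per-cluster excesses is a familiar step in the analysis of greedy algorithms (see Lemmas 2.1 and 3.3 of [7]). Here it replaces both cases of the proof in [5].

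**Table 1** Sample sizes that suffice for a $(k,\epsilon)$-reduced search space in a metric space.

| Objective | Feng et al. [5] | Short proof | With one more argument |
|---|---|---|---|
| $k$-median | $O(k\epsilon^{-3})$ | $O(k\epsilon^{-2})$, Theorem 3 | $O(k\epsilon^{-1})$, Theorem 7 |
| $k$-means | adaptation asserted without details | $O(k\epsilon^{-3})$, Theorem 6 | $O(k\epsilon^{-2})$, Theorem 7 |

Section 2 contains the entire proof of the main theorem. Section 3 contains only extensions.

## 2 The reduced search space for k-median

In this section $\Delta=\rho$. We use the sampling procedure of [5], with the number of steps left as a parameter.

▶ **Definition 2** ($D$-sampling [2]). *Given a nonempty set $\mathcal H\subseteq\mathcal D$, a $D$-sampling step adds to $\mathcal H$ one client $j$, chosen with probability $\Phi(j,\mathcal H)/\Phi(\mathcal D,\mathcal H)$. If $\Phi(\mathcal D,\mathcal H)=0$, the step leaves $\mathcal H$ unchanged.*

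**Algorithm 1** Sampling a search space.

> **Input:** the clients $\mathcal D$ and an integer $q\ge1$.
>
> 1. Let $\mathcal H_0$ consist of one uniformly random client.
> 2. For $s=1,\dots,q$, obtain $\mathcal H_s$ from $\mathcal H_{s-1}$ by a $D$-sampling step.
> 3. Return $\mathcal H_q$.

### 2.1 The idea

Fix $0<\epsilon\le1$, a partition, and facilities. Empty clusters contribute nothing to $\Gamma$ or $\Psi$, so we discard them. Define

$$\alpha=1+\frac\epsilon2,\qquad r_t=\frac{\Delta(\mathcal D_t,c_t)}{|\mathcal D_t|},\qquad \mathcal B_t=\{j\in\mathcal D_t:\rho(j,c_t)\le\alpha r_t\}.$$

We say that $\mathcal H$ *covers* cluster $t$ if $\rho(h,c_t)\le\alpha r_t$ for some $h\in\mathcal H$. In particular, sampling any client of $\mathcal B_t$ covers cluster $t$. We call $\mathcal H$ *bad* if $\Psi(\mathcal H)>(1+\epsilon)\Gamma$.

While the sample is bad, each step has a good chance of covering a new cluster. This can happen at most $k$ times, which gives the following theorem.

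▶ **Theorem 3.** *For metric $k$-median, any $0<\epsilon\le1$, and any fixed partition and facilities, Algorithm 1 satisfies*

$$\Pr\big[\Psi(\mathcal H_q)>(1+\epsilon)\Gamma\big]\le\frac{18k}{\epsilon^2q}.$$

*Hence $\mathcal H_q$ is a $(k,\epsilon)$-reduced search space for every $q\ge36k\epsilon^{-2}$.*

The algorithm of [5] draws $\lfloor360k\epsilon^{-3}\rfloor$ clients, so it has $q\ge358k\epsilon^{-3}$. For this $q$ the failure probability is below $0.06$. Theorem 3 therefore contains Theorem 5 of [5].

### 2.2 Proof of Theorem 3

We first state the guarantee for a single step and deduce the theorem from it.

▶ **Lemma 4.** *If $\mathcal H$ is nonempty and bad, then a $D$-sampling step covers a previously uncovered cluster with probability at least $\gamma=\epsilon^2/18$.*

**Proof of Theorem 3.** A covered cluster stays covered, so at most $k$ steps cover a new cluster. Also, $\Psi$ does not increase as clients are added, so if $\mathcal H_q$ is bad then every earlier $\mathcal H_s$ is bad. By linearity of expectation and Lemma 4,

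$$k\ \ge\ \sum_{s=1}^{q}\Pr[\text{step }s\text{ covers a new cluster}]\ \ge\ \gamma\sum_{s=1}^{q}\Pr[\mathcal H_{s-1}\text{ is bad}]\ \ge\ \gamma q\Pr[\mathcal H_q\text{ is bad}].\qquad ◀$$

**Proof of Lemma 4.** Write $\Psi=\Psi(\mathcal H)$ and $d_t=\Phi(c_t,\mathcal H)$. Let $U=\{t:d_t>\alpha r_t\}$ be the set of uncovered clusters.

Markov's inequality gives $|\mathcal B_t|\ge(1-1/\alpha)|\mathcal D_t|\ge\frac\epsilon3|\mathcal D_t|$. (If $r_t=0$, then $\mathcal B_t=\mathcal D_t$.) By the triangle inequality, each client of $\mathcal B_t$ is at distance at least $d_t-\alpha r_t$ from $\mathcal H$. Therefore

$$\sum_{t\in U}\Phi(\mathcal B_t,\mathcal H)\ \ge\ \frac\epsilon3\sum_{t\in U}|\mathcal D_t|(d_t-\alpha r_t)\ \ge\ \frac\epsilon3\sum_{t=1}^k|\mathcal D_t|(d_t-\alpha r_t)\ =\ \frac\epsilon3(\Psi-\alpha\Gamma),\tag{1}$$

where the second step holds because the terms with $t\notin U$ are nonpositive. The right-hand side is positive since $\mathcal H$ is bad, so $\Phi(\mathcal D,\mathcal H)>0$.

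The triangle inequality also gives $\Phi(j,\mathcal H)\le d_t+\rho(j,c_t)$ for $j\in\mathcal D_t$. Summing over all clients,

$$\Phi(\mathcal D,\mathcal H)\le\Psi+\Gamma.\tag{2}$$

Divide (1) by (2) and use $\Gamma<\Psi/(1+\epsilon)$. The new client lies in $\bigcup_{t\in U}\mathcal B_t$, and so covers a new cluster, with probability at least

$$\frac\epsilon3\cdot\frac{\Psi-\alpha\Gamma}{\Psi+\Gamma}\ \ge\ \frac\epsilon3\cdot\frac{1+\epsilon-\alpha}{2+\epsilon}\ \ge\ \frac\epsilon3\cdot\frac\epsilon6\ =\ \gamma.\qquad ◀$$

## 3 Extensions

### 3.1 An exponentially small failure probability

Theorem 5 of [5] claims a constant success probability, but the Chernoff estimate in its proof gives a failure probability of $e^{-k/4}$. Lemma 4 yields a bound of this kind as well.

▶ **Corollary 5.** *In the setting of Theorem 3, $\Pr[\mathcal H_q\text{ is bad}]\le2^ke^{-\epsilon^2q/36}$. For the sample size of [5], this is at most $e^{-9k}$.*

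**Proof.** Let $u_s$ be the number of clusters not covered by $\mathcal H_s$. Set $W_s=2^{u_s}$ if $\mathcal H_s$ is bad, and $W_s=0$ otherwise. Then $W_s$ never increases, and covering a new cluster at least halves it. Lemma 4 gives $\mathbf E[W_{s+1}\mid\mathcal H_s]\le(1-\gamma/2)W_s$. Hence $\Pr[\mathcal H_q\text{ is bad}]\le\mathbf E[W_q]\le2^ke^{-\gamma q/2}$. The last claim follows from $q\ge358k\epsilon^{-3}$. ◀

### 3.2 The k-means objective

Now let $\Delta=\rho^2$, both in the costs and in Definition 2. The proof is the same, with sums replaced by Euclidean norms. We write $x_+=\max\{x,0\}$, applied coordinatewise to vectors.

▶ **Theorem 6.** *For metric $k$-means, any $0<\epsilon\le1$, and any fixed partition and facilities, Algorithm 1 satisfies*

$$\Pr\big[\Psi(\mathcal H_q)>(1+\epsilon)\Gamma\big]\le\frac{507k}{\epsilon^3q}.$$

**Proof.** Set $\alpha=\sqrt{1+\epsilon/2}$ and $r_t=\sqrt{\Delta(\mathcal D_t,c_t)/|\mathcal D_t|}$. Define $\mathcal B_t$ and covering from these values as in Section 2.1. By the counting argument for Theorem 3, it suffices to prove Lemma 4 with $\gamma=\epsilon^3/507$.

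Let $\mathcal H$ be bad. Put $\Psi=\Psi(\mathcal H)$, $d_t=\min_{h\in\mathcal H}\rho(c_t,h)$, and $U=\{t:d_t>\alpha r_t\}$. For the norm $\|x\|=(\sum_t|\mathcal D_t|x_t^2)^{1/2}$, we have $\|d\|=\sqrt\Psi$ and $\|r\|=\sqrt\Gamma$.

Markov's inequality for the squared distances gives $|\mathcal B_t|\ge(1-\alpha^{-2})|\mathcal D_t|\ge\frac\epsilon3|\mathcal D_t|$. Since $0\le d\le\alpha r+(d-\alpha r)_+$, we have $\|(d-\alpha r)_+\|\ge\sqrt\Psi-\alpha\sqrt\Gamma>0$. Thus (1) becomes

$$\sum_{t\in U}\Phi(\mathcal B_t,\mathcal H)\ge\frac\epsilon3\|(d-\alpha r)_+\|^2\ge\frac\epsilon3\big(\sqrt\Psi-\alpha\sqrt\Gamma\big)^2.$$

By Minkowski's inequality, (2) becomes

$$\Phi(\mathcal D,\mathcal H)\le\big(\sqrt\Psi+\sqrt\Gamma\big)^2.\tag{3}$$

Let $\beta=\sqrt{1+\epsilon}$, so that $\sqrt\Gamma<\sqrt\Psi/\beta$. A new cluster is covered with probability at least

$$\frac\epsilon3\left(\frac{\beta-\alpha}{\beta+1}\right)^2=\frac\epsilon3\left(\frac{\epsilon/2}{(\beta+\alpha)(\beta+1)}\right)^2\ge\frac\epsilon3\left(\frac\epsilon{13}\right)^2=\frac{\epsilon^3}{507},$$

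where we used $(\beta+\alpha)(\beta+1)\le(\sqrt2+\sqrt{3/2})(\sqrt2+1)<6.5$. ◀

### 3.3 Fewer samples

Once the sample gives a constant-factor approximation, each cluster can be analyzed separately. This saves another factor of $\epsilon^{-1}$. Starting from a constant-factor solution follows [3, 6], and the estimate of the remaining cost per cluster is in the spirit of the bi-criteria analysis of [9].

▶ **Theorem 7.** *Let $\Delta=\rho^p$ with $p\in\{1,2\}$, let $0<\epsilon\le1$, and fix a partition and facilities. If $q\ge2028k+24k(3/\epsilon)^p$, then Algorithm 1 satisfies $\Psi(\mathcal H_q)\le(1+\epsilon)\Gamma$ with probability at least $9/16$.*

**Proof.** Let $q_0=2028k$ and $T=q-q_0$. By Theorem 3 or Theorem 6 with $\epsilon=1$, we have $\Psi(\mathcal H_{q_0})\le2\Gamma$ with probability at least $3/4$. Condition on any such $\mathcal H_{q_0}$. If $\Gamma=0$, we are done. Otherwise, (2) and (3) give $\Phi(\mathcal D,\mathcal H_s)\le6\Gamma$ for all $s\ge q_0$.

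Define

$$r_t=\left(\frac{\Delta(\mathcal D_t,c_t)}{|\mathcal D_t|}\right)^{1/p},\qquad Y_t=|\mathcal D_t|\Big(\min_{h\in\mathcal H_q}\rho(c_t,h)-r_t\Big)_+^p.$$

Fix $t$ and $y>0$, and put $R=r_t+(y/|\mathcal D_t|)^{1/p}$. Then $Y_t>y$ exactly when no client of $\mathcal H_q$ is within distance $R$ of $c_t$. As long as the sample has no such client, the triangle inequality shows that the clients of $\mathcal D_t$ within distance $R$ of $c_t$ have total sampling weight at least

$$\sum_{j\in\mathcal D_t}\big(R-\rho(j,c_t)\big)_+^p\ \ge\ |\mathcal D_t|(R-r_t)^p\ =\ y.$$

This step uses Jensen's inequality: the function $x\mapsto(R-x)_+^p$ is convex and nonincreasing, and the mean of $\rho(j,c_t)$ over $\mathcal D_t$ is at most $r_t$.

Until it happens, each of the last $T$ steps thus picks such a client with probability at least $y/(6\Gamma)$. Hence $\Pr[Y_t>y]\le e^{-Ty/(6\Gamma)}$. Integrating over $y$ and summing over $t$ gives

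$$\mathbf E\Big[\sum_tY_t\Big]\le\frac{6k\Gamma}{T}\le\frac14\Big(\frac\epsilon3\Big)^p\Gamma.$$

By Markov's inequality, $\sum_tY_t\le(\epsilon/3)^p\Gamma$ with conditional probability at least $3/4$. In that event, Minkowski's inequality gives

$$\Psi(\mathcal H_q)\le\Big(\Gamma^{1/p}+\big(\textstyle\sum_tY_t\big)^{1/p}\Big)^p\le(1+\epsilon/3)^p\,\Gamma\le(1+\epsilon)\Gamma.\qquad ◀$$

The sample sizes in Theorems 3, 6, and 7 are independent of the number of clients. This is what distinguishes the framework of [5] from enumeration over coresets of size $\mathrm{poly}(k,\log n)$, as in [4].
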